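# A Dimension-Free Particle Budget for Well-Trained Neural Bayesian Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters can need exponentially many particles in the state dimension, and the guarantees for localized filters rely on weak interactions. *Neural Bayesian Filtering* (NBF) replaces resampling with a learned encoder and generator, and its analysis leaves open how much information a finite particle set loses. We bound this loss and show that the number of particles needed for a given error per coordinate does not grow with the dimension. We assume that the set determines the current observation and that the networks are unrestricted and trained for the given environment. We assume no locality and no mixing.

At the exact optimum of the original objective, $n$ particles lose at most $3^t h/(4n)$ bits by step $t$, where $h$ bounds the entropy of a discrete observation. Our main theorem removes the exponential factor by adding a code-length penalty to the objective. In every hidden Markov model with $d$-bit states and observations, the exactly trained filter then forecasts within $O((d+\log n)\log^2 n/n)$ bits per step of the Bayes filter, averaged over any horizon. Its error on the state grows at most linearly with the horizon, and training and sampling errors enter additively. In the worst case, no encoder and generator achieve forecast error below order $d/n$.

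## 1 Introduction

Filters for large systems run with far fewer particles than the state has coordinates. The natural measure of accuracy in this regime is the error per coordinate. The question is whether a fixed number of particles can keep it small as the system grows.

The classical answers need structure. The weights of the bootstrap filter collapse in high dimension (Snyder et al., 2008). Localization provably avoids the collapse when distant coordinates interact weakly (Rebeschini and van Handel, 2015; Cheng et al., 2026).

Neural Bayesian Filtering (Solinas et al., 2025) imposes no such structure. It encodes each weighted particle set as an embedding and draws the next set from a learned generator. Its authors report calibrated beliefs at an effective sample size of about two. They split the excess loss into a model error and the information that the set has lost, and leave a bound on the second term open. A network that reads only the set cannot recover that information, so this term decides how many particles NBF needs.

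One step is easy to bound. If a belief is indexed by an embedding $\theta$, then $n$ samples from it lose at most $H(\theta)/n$ bits about the state (see Xu and Raginsky, 2022). The difficulty is to repeat the step. The next belief is indexed by the samples themselves, whose entropy is up to $nd$ for $d$-bit states, so a second application gives the trivial bound $d$. The encoder also cannot simply recover $\theta$, because with few samples its guess may almost never be right.

We show that the samples can always be compressed into a new embedding whose saving in length pays for nearly all the information it loses. For networks trained on the given environment, and sets that determine the current observation, we obtain three results.

1. **Penalized training (Theorem 4.1).** With a code-length penalty and exact training, $\tilde O(1/\varepsilon)$ particles give average forecast error $\varepsilon$ per coordinate in every model with $d$-bit states and observations. The budget depends on neither $d$ nor the horizon. The theorem also covers inexact training and continuous systems with Gaussian noise and bounded energy per coordinate.
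2. **The original objective (Theorem 4.5).** At its exact optimum, the lost information is at most $3^t h/(4n)$ for discrete observations of entropy at most $h$, on any state space. For $d$-bit models, a much slower dimension-free forecast bound holds at all times.
3. **Optimality (Theorem 5.1).** In the worst case, every encoder and generator need $\Omega(1/\varepsilon)$ particles for the guarantee in item 1.

These results count particles. They do not bound the cost of training or evaluating the networks.

## 2 Background

### 2.1 Bayesian Filtering

An environment is a hidden Markov model on standard Borel spaces. The state starts at $X_0\sim b_0$ and moves by $X_t\sim P_t(\cdot\mid X_{t-1})$. The observation $Y_t$ is drawn from a kernel that depends on $X_t$. Any policy is fixed and absorbed into $P_t$. The belief is $b_t=\mathrm{Law}(X_t\mid Y_{1:t})$. Logarithms are in base two.

For a filter that reports $\beta_t$, the *state error* and *forecast error* are
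$$
e_t=\mathbb E\,\mathrm{KL}(b_t\,\|\,\beta_t),\qquad
p_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_t\mid Y_{1:t-1})\,\|\,\hat q_t\big),
$$
where $\hat q_t$ is the law of $Y_t$ obtained by pushing $\beta_{t-1}$ through the model. Both are excess log losses over the Bayes filter. We also write
$$
m_t(L)=I(X_t;Y_{1:t-L}\mid Y_{t-L+1:t})
$$
for the value of observations more than $L$ steps old, with $m_t(L)=0$ for $t\le L$.

**Localized filters** update each region from nearby data. The block particle filter has local errors bounded uniformly in time and dimension under a strong mixing condition, with a particle cost exponential in the block size (Rebeschini and van Handel, 2015). Cheng et al. (2026) bound the distance from a localized ensemble Kalman filter to the Kalman filter for weakly coupled blocks.

**Learned filters** fit the update to simulated episodes. Boudier et al. (2023) and Bach et al. (2026) show that the Bayes filter minimizes their population objectives, in the latter case with infinitely many particles. Sun et al. (2016) prove consistency of step-by-step training in the realizable limit. These results do not bound the loss from a finite set.

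**Compressed beliefs** were analyzed through relative entropy by Boyen and Koller (1998). Sharan et al. (2018) show that a short window of observations predicts well on average without mixing. We use the chain-rule arguments of both papers.

### 2.2 Neural Bayesian Filtering

NBF starts from a constant embedding $\theta_0$ with $\beta_0=b_0$. At step $t$ it draws $n$ independent particles from $\beta_{t-1}$ and propagates each through $P_t$, giving $Z_t=(Z_{t,1},\dots,Z_{t,n})$. It attaches weights computed from $Z_t$ and $Y_t$ to form the set $S_t$. An encoder returns $\theta_t=\mathcal E_t(S_t)$, and a generator returns $\beta_t=\mathcal G_t(\cdot\mid\theta_t)$. The filter's randomness is independent of the episode. Throughout, we assume the following.

**(A1)** *The set determines the observation.* We therefore identify $S_t$ with $(Z_t,Y_t)$.

Solinas et al. verify this for their residual weights on Lorenz-96. It holds in general if $Y_t$ is passed to the encoder. Their decomposition of the loss, applied to the embedding, is
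$$
e_t=I(X_t;Y_{1:t}\mid\theta_t)+\zeta_t,\qquad
\zeta_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t\mid\theta_t)\,\|\,\beta_t\big). \tag{1}
$$
Their training scores the generator on the realized state and treats the sets as constants. Under the log loss its exact optimum is the *set posterior* $\beta_t=\mathrm{Law}(X_t\mid S_t)$.

## 3 Reading Embeddings from Particles

This section concerns one step. Let $Z_1,\dots,Z_n$ be i.i.d. given $\theta$. Let $X$ be independent of them given $\theta$, with $I(X;\theta)<\infty$.

A *replica from $k$ particles* is a draw $\tilde\theta$ from the conditional law of $\theta$ given $Z_{1:k}$, made with fresh randomness. This is the copy construction of Zhang and Yeung (1998). Even when a replica almost never equals $\theta$, it keeps much of what the particles say about $X$.

**Lemma 3.1 (Replica inequality).** *For $1\le k\le n$ and $0\le m\le k$, a replica from $k$ particles satisfies*
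$$
\Big(1-\frac mk\Big)\,I(X;\theta\mid\tilde\theta)\le I(X;\theta\mid Z_{1:m}).
$$

We say that the particles have *sampling error* at most $\xi$ if $X$ can be coupled, given $\theta$, with a particle $Z_0$ so that $I(X;\theta\mid Z_0)\le\xi$. Two cases are useful.

- If the particles follow $\mathrm{Law}(X\mid\theta)$, then $Z_0=X$ gives $\xi=0$.
- Suppose that $X,Z_0\in\{0,1\}^d$ can be coupled to differ on an expected fraction $\varepsilon\le 1/2$ of the coordinates. Then $H(X\mid Z_0)\le d\,h_2(\varepsilon)$, where $h_2$ is the binary entropy, so we may take $\xi=d\,h_2(\varepsilon)$.

**Theorem 3.2 (Read-back).** *Let $\theta$ be discrete with finite entropy, and let the sampling error be at most $\xi$. Let $K\in\{1,\dots,n\}$ and $\alpha=2K^2/n$. There is a symmetric function $f$ with countable range such that $\theta'=f(Z_{1:n})$ satisfies*
$$
I(X;\theta\mid\theta')+\alpha H(\theta')\le\alpha\Big[(1+2^{2-K})H(\theta)+K+4\Big]+2K\xi .
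$$

No relation between $n$ and $H(\theta)$ is required. The proof reveals the particles in $K$ blocks. If every block halves the remaining entropy of $\theta$, almost none remains. Otherwise some block reveals less than it leaves unresolved. The replica taken at that block loses at most $\alpha$ times what the block revealed, and it can be stored without the unresolved entropy. All proofs are in Appendix A.

## 4 Filtering with Few Particles

### 4.1 Training

Let $n\ge4$, $K=\lceil\log n\rceil+2$ and $\alpha=2K^2/n$. The embedding takes countably many values and has a learned code distribution $\pi_t$. We add its code length to the realized-state loss:
$$
\mathcal L=\frac1T\sum_{t=1}^T\mathbb E\big[-\log\mathcal G_t(X_t\mid\theta_t)-\alpha\log\pi_t(\theta_t)\big]. \tag{2}
$$
As in Solinas et al., each $X_t$ has a density with finite entropy. The penalty is that of the deterministic information bottleneck (Strouse and Schwab, 2017). The sets are still treated as constants, so no step is rewarded for helping a later one.

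We make three further assumptions, with the bounds holding for all $t\le T$.

**(A2)** *Finite information.* $I(X_t;Y_{1:t})\le c$, and some discrete function $Q_t$ of $Y_t$ has $H(Q_t)\le h$ and $I(X_t;Y_t\mid Q_t)\le\kappa$.

**(A3)** *Training error.* Hold fixed the joint laws of $(X_t,S_t)$ that the trained filter produces. The filter's loss (2) is within $\eta$ of the infimum over all symmetric encoders, generators and codes, which may depend on $t$.

**(A4)** *Sampling error.* Given $\theta_{t-1}$, the propagated particles have sampling error at most $\xi$ for $X_t$.

For discrete observations we can take $Q_t=Y_t$ and $\kappa=0$. If $\eta=0$, then $\beta_t=\mathrm{Law}(X_t\mid\theta_t)$, and (A4) holds with $\xi=0$. Optimizing the steps in order gives a filter with $\xi=0$ and arbitrarily small $\eta$, and with $\eta=0$ on finite spaces.

### 4.2 Convergence of Penalized NBF

**Theorem 4.1 (Dimension-free particle budget).** *Assume (A1)–(A4), and let*
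$$
\Delta=\frac{2K^2(h+K+4)+c}{n}+\kappa+2K\xi+2\eta .
$$
*Then, for every $L\ge1$,*
$$
\frac1T\sum_{t=1}^Tp_t\le\Delta,\qquad
\max_{t\le T}e_t\le T\Delta,\qquad
\frac1T\sum_{t=1}^Te_t\le L\Delta+\frac1T\sum_{t=1}^Tm_t(L).
$$

The third bound says that, on average, NBF is within $L\Delta$ of the exact posterior given the last $L$ observations. The filter does not need to know $L$. Since $\Delta$ is affine in $h,c,\kappa,\xi,\eta$, each of these may grow in proportion to the dimension without harming the error per coordinate.

**Corollary 4.2 (Binary coordinates).** *Let states and observations lie in $\{0,1\}^d$, and assume (A1), (A3) and (A4). Then Theorem 4.1 holds with*
$$
\Delta=O\Big(\frac{(d+\log n)\log^2n}{n}\Big)+2K\xi+2\eta .
$$
*With $\eta=0$, $\tilde O(1/\varepsilon)$ particles give average forecast error at most $\varepsilon d$ for all $d$ and $T$. Likewise, $\tilde O(T/\varepsilon)$ particles give state error at most $\varepsilon d$ at every step up to $T$.*

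**Corollary 4.3 (Gaussian noise).** *Let $X_t=f_t(X_{t-1})+N_t$ and $Y_t=g_t(X_t)+N_t'$ in $\mathbb R^d$, with measurable $f_t,g_t$ and independent standard Gaussian noises. Suppose that $\mathbb E\|X_t\|^2$ and $\mathbb E\|Y_t\|^2$ are at most $Md$, and assume (A1), (A3) and (A4). Then Theorem 4.1 holds with*
$$
\Delta=O\Big(\frac{d\,\log^2 n\,\log(Mn)}{n}\Big)+2K\xi+2\eta .
$$

The dynamics in Corollary 4.3 may be chaotic and may couple every pair of coordinates. For large stationary systems, the term $m_t(L)$ can be controlled without assuming that the filter forgets.

**Corollary 4.4 (Stationary systems).** *Consider stationary environments as in Corollary 4.2, with $d\to\infty$. Suppose that $I(X_t;Y_{1:t})/d$ converges for each $t$, and that $\eta,\xi=o(d)$ for each $n$ and $T$. Then*
$$
\lim_{n\to\infty}\ \sup_T\ \limsup_{d\to\infty}\ \frac1{Td}\sum_{t=1}^Te_t=0 .
$$

### 4.3 Convergence of the Set Posterior

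Without the penalty, the optimal encoder may retain arbitrary detail of the set. The particle budget remains dimension-free, although our constants are much larger. Part (a) bounds the term left open by Solinas et al., in the setting of Section 2.

**Theorem 4.5 (Information lost by the set).** *Assume (A1) and $\beta_t=\mathrm{Law}(X_t\mid S_t)$ at every step.*

*(a) If all observations are discrete with entropy at most $h$, then on any state space, and for all $n,t\ge1$,*
$$
e_t=I(X_t;Y_{1:t}\mid S_t)\le\frac{3^t\,h}{4n}.
$$

*(b) If all states and observations are discrete with entropy at most $d$, and $n\ge L^{2L}$ for an integer $L\ge1$, then $e_t\le m_t(L)+d/L$ for all $t$. The average of $p_t$ over any $L$ consecutive steps is at most $2d/L$.*

## 5 A Lower Bound

The lower bound allows any encoder and generator, including those trained end to end and those that use particles to carry messages.

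**Theorem 5.1 (Necessary number of particles).** *Let $n\ge1$ and $8\le t\le16n$. For arbitrarily large $d$, there is an environment with $d$-bit states and observations in which every $n$-particle NBF has*
$$
e_t\ge\frac{td}{128\,n}.
$$
*For arbitrarily large $d$, there is also such an environment in which every $n$-particle NBF has*
$$
\liminf_{T\to\infty}\frac1T\sum_{u=1}^Tp_u\ge\frac{d}{102\,n}.
$$

Both particle budgets in Corollary 4.2 are therefore optimal up to logarithmic factors. The order $h/n$ in Theorem 4.5(a) is optimal for each fixed $t\ge8$.

## 6 Limitations

Assumption (A3) compares the trained networks with all measurable models. Meeting it may be computationally intractable, and a good embedding may need nearly $nd$ bits. The localized filters of Section 2 cover fewer systems, but they are explicit algorithms. They also control local marginals, which a bound on joint log loss per coordinate does not.

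The networks are trained for the environment they run in. A policy that varies between episodes is covered, by conditioning on it, only if the networks receive it. We prove nothing about zero-shot transfer, or about weights that do not determine the observation.

A small log loss per coordinate does not imply (A4). A generator that outputs pure noise with probability $1-2^{-\eta}$, and is otherwise exact, loses at most $\eta$ bits while rarely producing a useful particle. We also do not know whether the set posterior attains the rate of Theorem 4.1 without the penalty.

## 7 Conclusion

When its set determines the observation and its networks are trained to optimality on the given environment, NBF needs no more particles in high dimension than in low dimension for the same error per coordinate. With a code-length penalty, the worst-case forecast error per binary coordinate is $1/n$ up to logarithmic factors. The effective sample size appears in none of the bounds. In this setting, any curse of dimensionality for the error per coordinate lies in learning and evaluating the networks.

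## A Proofs

We use two consequences of the chain rule. If $V$ is independent of $X$ given $W$, and $I(X;W)<\infty$, then
$$
I(X;W\mid V)=I(X;W)-I(X;V). \tag{3}
$$
If $(V,W)$ is independent of $Y_t$ given $X_t$, then
$$
I(X_t;W\mid V,Y_t)\le I(X_t,Y_t;W\mid V)=I(X_t;W\mid V). \tag{4}
$$
By (4), conditioning on an observation cannot amplify a loss of information, however concentrated the likelihood is.

### Proof of Lemma 3.1

Let $\ell=I(X;\theta\mid\tilde\theta)$. The pair $(\tilde\theta,Z_{1:k})$ has the law of $(\theta,Z_{1:k})$, so the particles are independent given $\tilde\theta$. The law of $(X,\tilde\theta,Z_{1:k})$ is also invariant under permutations of the particles. These two facts give, in turn,
$$
I(X;Z_i\mid\tilde\theta,Z_{1:i-1})
=I(X,Z_{1:i-1};Z_i\mid\tilde\theta)
=I(X,Z_{1:i-1};Z_k\mid\tilde\theta).
$$
The last expression is nondecreasing in $i$. By the chain rule,
$$
I(X;Z_{1:m}\mid\tilde\theta)\le\frac mk\,I(X;Z_{1:k}\mid\tilde\theta)\le\frac mk\,\ell . \tag{5}
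$$
The second inequality holds because $(Z_{1:k},\tilde\theta)$ is independent of $X$ given $\theta$. Hence
$$
I(X;Z_{1:m})\le I(X;\tilde\theta)+I(X;Z_{1:m}\mid\tilde\theta)\le I(X;\theta)-\ell+\frac mk\,\ell .
$$
Rearranging and applying (3) proves the lemma. ∎

### Proof of Theorem 3.2

We use the strong functional representation lemma (Li and El Gamal, 2018, Theorem 1). For a pair $(A,V)$ on Polish spaces with $I(A;V)<\infty$, it provides a variable $R$ independent of $A$ and a function $g$ such that $(A,g(A,R))$ has the law of $(A,V)$ and
$$
H(g(A,R)\mid R)\le I(A;V)+\log(I(A;V)+1)+4 .
$$

**Choice of block.** Write $H=H(\theta)$, $B=\lfloor n/K\rfloor$ and $r_j=H(\theta\mid Z_{1:jB})$ for $0\le j\le K$. We have
$$
\sum_{j=1}^K2^{j-1}(r_{j-1}-2r_j)=r_0-2^Kr_K\le H .
$$
Some $j\in\{1,\dots,K\}$ therefore satisfies
$$
r_{j-1}-2r_j\le\frac{H}{2^K-1}. \tag{6}
$$
Let $\tilde\theta$ be a replica from $k=jB$ particles, and let $\ell=I(X;\theta\mid\tilde\theta)$.

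**Loss of the replica.** Draw $(X,Z_0)$ from the coupling that defines the sampling error, independently of $Z_{1:n}$ given $\theta$. Then
$$
I(X;\theta\mid Z_0,Z_{1:m})\le I(X;\theta,Z_{1:m}\mid Z_0)=I(X;\theta\mid Z_0)\le\xi .
$$
For $m<n$ it follows that
$$
I(X;\theta\mid Z_{1:m})\le I(X,Z_0;\theta\mid Z_{1:m})\le I(Z_{m+1};\theta\mid Z_{1:m})+\xi .
$$
Combine this with Lemma 3.1 and sum over $m=k-B,\dots,k-1$:
$$
\frac{B+1}{2j}\,\ell\le r_{j-1}-r_j+B\xi .
$$
Since $j\le K$ and $B+1>n/K$,
$$
\ell\le\alpha(r_{j-1}-r_j)+2K\xi . \tag{7}
$$

**Length of the replica.** We have $I(Z_{1:k};\tilde\theta)=I(Z_{1:k};\theta)=H-r_j$. The representation lemma lets us write $\tilde\theta=g(Z_{1:n},R)$, with $R$ independent of $(X,\theta,Z_{1:n})$ and
$$
H(\tilde\theta\mid R)\le H-r_j+\log(H+1)+4 . \tag{8}
$$
To make $g$ symmetric, first sort the particles in a fixed measurable order and then apply a uniformly random permutation, which we add to $R$. This preserves the law of $(X,\theta,\tilde\theta)$ and cannot increase the left side of (8).

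**Fixing the randomness.** Since $R$ is independent of $X$, we have $I(X;\tilde\theta\mid R)\ge I(X;\tilde\theta)$. Let $\theta'$ be $g(Z_{1:n},R)$ at a fixed value of $R$. By (3), (7) and (8), the average of $I(X;\theta\mid\theta')+\alpha H(\theta')$ over that value is at most
$$
\alpha\big[H+(r_{j-1}-2r_j)+\log(H+1)+4\big]+2K\xi .
$$
Fix a value that does no worse than the average. The theorem follows from (6), together with $1/(2^K-1)\le2^{1-K}$ and
$$
\log(H+1)\le K+\log(1+2^{-K}H)\le K+2^{1-K}H . \qquad∎
$$

### Accumulation of errors

Define the information lost at step $t$ by
$$
\lambda_t=I(X_t;\theta_{t-1},Y_t)-I(X_t;\theta_t).
$$
It is nonnegative because $\theta_t$ is computed from $(\theta_{t-1},Y_t)$ and fresh randomness.

**Lemma A.1.** *For any NBF with $I(X_u;Y_{1:u})<\infty$ for all $u\le t$,*
$$
e_t+\sum_{u=1}^tp_u\le\sum_{u=1}^t(\lambda_u+\zeta_u),\qquad
e_t\le m_t(L)+\sum_{u=\max(t-L,0)+1}^t(\lambda_u+\zeta_u).
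$$

*Proof.* Fix $s\ge0$. For $u\ge s$, let $W_u=(\theta_s,Y_{s+1:u})$ and $i_u=I(X_u;W_u\mid\theta_u)$, so that $i_s=0$. Since $\theta_u$ is computed from $W_u$ and fresh randomness, (3) gives
$$
i_u=I(X_u;W_{u-1}\mid\theta_{u-1},Y_u)+\lambda_u
$$
for $u>s$. By the chain rule and the Markov property,
$$
I(X_u;W_{u-1}\mid\theta_{u-1},Y_u)+I(Y_u;W_{u-1}\mid\theta_{u-1})
=I(X_u,Y_u;W_{u-1}\mid\theta_{u-1})\le i_{u-1}.
$$
Summing over $u$ yields
$$
i_t+\sum_{u=s+1}^tI(Y_u;W_{u-1}\mid\theta_{u-1})\le\sum_{u=s+1}^t\lambda_u . \tag{9}
$$

For the first claim, take $s=0$. By (1), $e_t=i_t+\zeta_t$. The same decomposition for the forecast, followed by data processing, gives $p_u\le I(Y_u;W_{u-1}\mid\theta_{u-1})+\zeta_{u-1}$. Apply (9), noting that $\zeta_0=0$.

For the second claim, take $s=\max(t-L,0)$. By (1) and (3),
$$
e_t=I(X_t;Y_{1:t})-I(X_t;W_t)+i_t+\zeta_t\le m_t(L)+i_t+\zeta_t ,
$$
because $W_t$ contains $Y_{s+1:t}$. Apply (9) again. ∎

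### Proof of Theorem 4.1

**Comparison with other encoders.** Let $\eta_t\ge0$ be the excess of the $t$-th term of (2) over its infimum, and let $\eta_0=0$. By (A3), $\sum_t\eta_t\le T\eta$.

Up to the entropy of $X_t$, that term is at least $-I(X_t;\theta_t)+\zeta_t+\alpha H(\theta_t)$. Any discrete symmetric function $V$ of $S_t$ is a competing encoder, which we equip with its exact generator and code. Hence
$$
-I(X_t;\theta_t)+\zeta_t+\alpha H(\theta_t)\le-I(X_t;V)+\alpha H(V)+\eta_t . \tag{10}
$$
Taking $V$ constant and using $I(X_t;\theta_t)\le I(X_t;Y_{1:t})\le c$ gives
$$
\alpha H(\theta_t)\le c+\eta_t . \tag{11}
$$

**One step.** Apply Theorem 3.2 to $(X_t,\theta_{t-1},Z_t)$ to obtain $\theta'$. By (A1), $V=(\theta',Q_t)$ is a function of $S_t$, and $H(V)\le H(\theta')+h$. Since $\theta'$ is independent of $Y_t$ given $X_t$,
$$
I(X_t;\theta',Y_t)-I(X_t;V)=I(X_t;Y_t\mid\theta',Q_t)\le I(X_t,\theta';Y_t\mid Q_t)=I(X_t;Y_t\mid Q_t)\le\kappa .
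$$
By (3) and (4),
$$
I(X_t;\theta_{t-1},Y_t)-I(X_t;\theta',Y_t)=I(X_t;\theta_{t-1}\mid\theta',Y_t)\le I(X_t;\theta_{t-1}\mid\theta').
$$
Substituting both bounds into (10),
$$
\lambda_t+\zeta_t+\alpha H(\theta_t)\le I(X_t;\theta_{t-1}\mid\theta')+\alpha H(\theta')+\alpha h+\kappa+\eta_t .
$$
Theorem 3.2, the bound $2^{2-K}\le1/n$ and (11) now give
$$
\lambda_t+\zeta_t+\alpha H(\theta_t)\le\alpha H(\theta_{t-1})+\alpha(h+K+4)+\frac{c+\eta_{t-1}}n+\kappa+2K\xi+\eta_t .
$$

**Summation.** The entropies telescope and $H(\theta_0)=0$, so
$$
\sum_{t=1}^T(\lambda_t+\zeta_t)\le T\Delta .
$$
The first two bounds follow from the first claim of Lemma A.1. For the third, sum the second claim over $t\le T$. Each nonnegative term $\lambda_u+\zeta_u$ appears at most $L$ times. ∎

### Proofs of the corollaries

**Corollary 4.2.** Take $Q_t=Y_t$, $h=c=d$ and $\kappa=0$. With $\eta=\xi=0$, this gives $\Delta/d=O(\log^3n/n)$ for all $d\ge1$. ∎

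**Corollary 4.3.** We verify (A2), noting that $M\ge1$. The Markov property and the Gaussian maximum-entropy bound give
$$
I(X_t;Y_{1:t})\le I(X_t;X_{t-1})+I(X_t;Y_t\mid X_{t-1})\le d\log M .
$$

Let $Q_t$ round each coordinate of $Y_t$ to a multiple of $1/n$. A uniform point in the cell of $Q_t$ has differential entropy $H(Q_t)-d\log n$ and mean squared norm at most $4Md$. Hence $H(Q_t)\le\frac d2\log(8\pi eMn^2)$.

Next, $I(X_t;Y_t\mid Q_t)$ is at most the expected divergence of $\mathrm{Law}(Y_t\mid X_t,Q_t)$ from the uniform law on the cell. The density ratio at $Y_t$ is at most the Gaussian density there divided by its minimum on the cell. The natural logarithm of this ratio is at most $\sum_i\big(|N'_{t,i}|/n+1/(2n^2)\big)$. Taking expectations and converting to bits gives $\kappa\le2d/n$. ∎

**Corollary 4.4.** Let $\gamma(t)=\lim_d I(X_t;Y_{1:t})/d\le1$. By stationarity, $\gamma$ is nondecreasing, and $m_t(L)/d\to\gamma(t)-\gamma(L)$ for $t>L$. For every $T$, the third bound of Theorem 4.1 gives
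$$
\limsup_{d\to\infty}\frac1{Td}\sum_{t=1}^Te_t\le\frac{L(2K^2+1)}n+\gamma(\infty)-\gamma(L).
$$
Let $n\to\infty$ and then $L\to\infty$. ∎

### Proof of Theorem 4.5

Take $\theta_t=S_t$, with $S_0$ constant, so that $\zeta_t=0$. Given $S_{t-1}$, the variables $X_t,Z_{t,1},\dots,Z_{t,n}$ are i.i.d.

**Part (a).** Let $J_t=I(S_{t-1};Z_t)$ and $\delta_m=I(X_t;S_{t-1}\mid Z_{t,1:m})$. By (3), $\delta_m$ is nonincreasing. By exchangeability and the chain rule, $\sum_{m=0}^{n-1}\delta_m=J_t$. With (4), this gives
$$
\lambda_t=I(X_t;S_{t-1}\mid Z_t,Y_t)\le\delta_n\le J_t/n .
$$

It remains to bound $J_t$. Let $\tilde S$ be a replica of $S_{t-1}$ from all $n$ particles, and let $\ell=I(X_t;S_{t-1}\mid\tilde S)$. Summing Lemma 3.1 over $m<n$ gives $\ell\le2J_t/(n+1)$.

Put $U=(\tilde S,Y_t)$. Then $I(S_t;U)\le I(Z_t;\tilde S)+h=J_t+h$. Given $(S_t,U)$, the next particles are independent, and each has the conditional law of $X_{t+1}$. Therefore
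$$
J_{t+1}\le I(S_t;U)+I(S_t;Z_{t+1}\mid U)\le J_t+h+n\,I(S_t;X_{t+1}\mid U).
$$
By data processing, (4), and (5) with $m=k=n$,
$$
I(S_t;X_{t+1}\mid U)\le I(X_t;Z_t\mid\tilde S,Y_t)\le I(X_t;Z_t\mid\tilde S)\le\ell .
$$
Hence $J_{t+1}\le3J_t+h$. Since $J_1=0$, we have $J_t\le3^{t-1}h/2$. Lemma A.1 gives $e_t\le\sum_{u\le t}J_u/n\le3^th/(4n)$.

**Part (b).** We first show that, for $0\le t-s\le L$ and $V\in\{X_t,Y_{t+1}\}$,
$$
H(V\mid S_t)\le H(V\mid Y_{s+1:t})+d/L . \tag{12}
$$
The case $t=s$ is immediate. Otherwise we use a conditioning argument of the kind in Raghavendra and Tan (2012).

For $s<u\le t$, let $k_u=L^{2(u-s-1)}\le n$ and $U_u=(Z_{u,1:k_u-1},Y_u)$. Each particle has the marginal law of $X_u$, so $H(U_u)\le k_ud$. For $u<t$, exchangeability and the chain rule give
$$
\sum_{m=0}^{k_{u+1}-1}I(X_{u+1};U_u\mid Z_{u+1,1:m})\le H(U_u)\le k_ud .
$$
For some $m<k_{u+1}$ the summand is therefore at most $d/L^2$. Write $Z'=Z_{u+1,1:m}$. By the Markov property,
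$$
I(V;U_u\mid Z',Y_{u+1:t})\le I(V,Y_{u+1:t};U_u\mid Z')\le I(X_{u+1};U_u\mid Z')\le d/L^2 .
$$
Consequently,
$$
H(V\mid U_{u+1},Y_{u+2:t})\le H(V\mid Z',Y_{u+1:t})\le H(V\mid U_u,Y_{u+1:t})+d/L^2 .
$$
Chaining these inequalities proves (12), because $U_{s+1}=Y_{s+1}$ and $U_t$ is a function of $S_t$.

Taking $V=X_t$ and $s=\max(t-L,0)$ gives the bound on $e_t$. Taking $V=Y_{t+1}$ and summing over $t=s,\dots,s+L-1$ gives
$$
\sum_{u=s+1}^{s+L}p_u\le I(Y_{s+1:s+L};Y_{1:s})+d\le H(X_{s+1})+d\le2d . \qquad∎
$$

### Proof of Theorem 5.1

**The environment.** Let $B=\lceil16n/t\rceil$ and $k=Bt\ge16n$. Let $\mathbb F$ be a field of size $2^w\ge4k$. A state is a triple $(a,v,y)\in\mathbb F\times\mathbb F\times\mathbb F^B$, so $d=(B+2)w$.

Step 1 begins by drawing $a$ uniformly and setting $v=0$. At each of the steps $1,\dots,t$, the environment draws a fresh uniform block $y$, performs $v\leftarrow av+y_i$ for $i=1,\dots,B$, and emits $y$.

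After step $t$, the observations are the coefficients of a uniformly random polynomial $W$ of degree less than $k$. The pair $\sigma=(a,v)$ equals $(a,W(a))$, where $a$ is uniform and independent of the observations. Thus $H(\sigma)=2w$ and $I(\sigma;Y_{1:t})=w$.

**What the set can carry.** A propagated particle depends on the past only through the coordinates $(a,v)$ of its parent. For every encoder and generator,
$$
I(W;\theta_t)\le I(W;Z_t)+H(Y_t)\le(2n+B)w .
$$

**What this reveals about the state.** Let $\sigma_i=(a_i,W(a_i))$ for $i\le k$, with fresh independent uniform $a_i$. Each $(\sigma_i,\theta_t)$ has the law of $(\sigma,\theta_t)$.

The values of $W$ at up to $k$ distinct points are independent and uniform. The expected number of distinct $a_i$ is at least $k(1-k2^{-w})\ge3k/4$. Hence $H(\sigma_{1:k})\ge7kw/4$, and
$$
k\,H(\sigma\mid\theta_t)\ge H(\sigma_{1:k}\mid\theta_t)\ge\tfrac74kw-I(W;\theta_t)\ge\tfrac32kw ,
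$$
where we used $2n\le k/8$ and $B\le k/8$. Therefore $I(\sigma;\theta_t)\le w/2$. By (1) and (3),
$$
e_t\ge I(\sigma;Y_{1:t}\mid\theta_t)\ge\frac w2=\frac{d}{2(B+2)}\ge\frac{td}{128\,n},
$$
since $B+2\le64n/t$.

**Forecasts.** Take $t=16n$, so that $B=1$ and $d=3w$. At step $t+1$, leave the state unchanged and emit $\sigma$. Then repeat the construction with fresh randomness.

The bounds above apply in every period, with $W$ the polynomial of that period. The step that emits $\sigma$ therefore has forecast error at least $w/2=d/6$. The period has length $16n+1\le17n$, so the long-run average forecast error is at least $d/(102n)$. ∎
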